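\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defin}{Definition}[section]

\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\trel}{\tau_{\rm rel}}
\newcommand{\Trel}{\mathcal T_{\rm rel}}
\newcommand{\trv}[1]{\mathrm{trv}^{(#1)}}
\newcommand{\algo}{\textsc{DynaMITE}}
\newcommand{\pro}{\textsc{McmcPro}}

\title{Making the analysis of MCMC mean-estimation elementary:\\ a short proof for \algo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimator \algo{} of Cousins, Haddadan and Upfal approximates the stationary mean of a function of range $R$ to within $\eps$, given an upper bound $\Trel$ on the relaxation time $\trel$ of a Markov chain. It takes $\tilde O(\Trel R/\eps+\trel\trv{\trel}/\eps^2)$ steps, where $\trv{\trel}$ is the unknown inter-trace variance. The original analysis rests on sharp Bernstein and Hoeffding inequalities for Markov chains, the Markov chain central limit theorem, and the spectrum of a chain of traces. We give a self-contained proof of about two pages, whose tools are Taylor's formula and the inequalities of Markov and Cauchy--Schwarz. It needs neither laziness nor reversibility. One constant in the published pseudocode has to be changed, and we show by example that the accuracy guarantee is false otherwise.
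\end{abstract}

\section{Introduction}

Let $f:S\to[a,b]$, and let $\pi$ be a distribution on $S$ that can be sampled only by running a Markov chain $\M$. The task is to estimate $\mu\doteq\E_\pi[f]$ with error below $\eps$ and failure probability at most $\delta$, in few steps of $\M$. The right number of steps depends on how much $f$ varies and how quickly $\M$ relaxes, and usually neither is known accurately.

Cousins, Haddadan and Upfal \cite{CHU} address this with \algo. It averages $f$ over traces of two independent runs, estimates the variance of these averages, and doubles the sample until a confidence radius falls below $\eps$. Their main result \cite[Thms.~3.1 and 3.2]{CHU} says that the output is accurate, and that a loose bound on the relaxation time affects only the $1/\eps$ term of the cost. The algorithm is simple, but its analysis draws on perturbation theory for operators and on limit theorems. This suggests a question:

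\smallskip
\emph{Do the guarantees of \algo{} follow directly from the fact that a step of the chain contracts standard deviations?}
\smallskip

We show that they do.

\subsection{Preliminaries}\label{sec:prelim}

The state space $S$ is finite, $\pi$ is stationary for $\M$, and $\pi_{\min}\doteq\min_y\pi(y)>0$. We write $\V$ for variance and $\sigma$ for standard deviation. For functions on $S$, these and the $L^2$ norm $\|\cdot\|$ are taken under $\pi$. Put $R\doteq b-a$ and $v_\pi\doteq\V[f]$. We assume $0<\eps<R$ and $0<\delta<1$, since otherwise the problem is trivial.

\paragraph{MCMC Terminology} Let $\lambda=\lambda(\M)$ be the least nonnegative number such that
\begin{equation}\label{eq:gap}
\sigma(\M h)\le\lambda\,\sigma(h)\qquad\text{for all }h:S\to\mathbb R .
\end{equation}
For reversible chains, the setting of \cite[Lemmas 2.1 and A.4]{CHU}, this is the second largest absolute eigenvalue. For other chains it is the operator norm used in \cite{JSF,FJS}, and the eigenvalue cannot take its place (\S\ref{sec:nonrev}). The algorithm receives a bound $\Lambda\in[\lambda,1)$. We put $\trel\doteq1/(1-\lambda)$ and $\Trel\doteq1/(1-\Lambda)$.

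Let $X_1,X_2,\dots$ be a stationary run of $\M$. We use three standard consequences of \eqref{eq:gap}.

\begin{description}
\item[(F1) Decay.] \emph{If $G$ is a function of $X_1,\dots,X_n$ and $H$ is a function of the run from time $n+t$ on, then $\sigma(\E[H\mid X_1,\dots,X_n])\le\lambda^t\sigma(H)$, and so $|\mathrm{Cov}(G,H)|\le\lambda^t\sigma(G)\sigma(H)$.}

The conditional expectation is $\M^th(X_n)$ with $h(y)=\E[H\mid X_{n+t}=y]$, and $\sigma(h)\le\sigma(H)$.

\item[(F2) Pairs.] \emph{The chain $\M\otimes\M$ of two independent runs has $\lambda(\M\otimes\M)\le\lambda$.}

Split a centered $h(y,z)$ into its average over $z$ and the remainder. The two parts are orthogonal, and so are their images. The step in $y$ contracts the first part by $\lambda$, the step in $z$ contracts the second by $\lambda$, and no step increases a norm.

\item[(F3) Warm start.] \emph{Let $\Lambda^t\le\pi_{\min}$, and start two independent runs anywhere. An event concerning the runs from time $t$ on is at most $4$ times as likely as at stationarity.}

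We have $\sqrt{\pi(y)}\,|\M^t(y,z)-\pi(z)|\le\sigma(\M^t\mathbf 1_z)\le\pi_{\min}\sqrt{\pi(z)}$, so $\M^t(y,z)\le2\pi(z)$.
\end{description}

\subsection{Related Work}

The algorithm, the inter-trace variance, the two chain variance estimator and the union bound over rounds all come from \cite{CHU}. The scheme was adapted to relative error in \cite{HZCU}. For independent samples, stopping rules of this kind appear in \cite{MSA}.

The analysis in \cite{CHU} quotes the Bernstein inequality of Jiang, Sun and Fan \cite{JSF}. Its proof, following Lezaud \cite{Lez}, bounds every term of Kato's perturbation series for an eigenvalue. The analysis also quotes the Hoeffding inequality of \cite{FJS}, for which Kachaiev \cite{Kac} has since given a short operator proof.

Simpler proofs of Bernstein-type bounds are known, under a weaker gap assumption. That of Huang and Li \cite{HL} has $R\sqrt{v_\pi}$ in place of $v_\pi$, which would lose the bound sought here. Zhu \cite{Zhu} recovers the variance by resolvent estimates, with constants much larger than those in the stopping rule of \cite{CHU}.

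We borrow three ideas. Following the constant and centered parts of a function separately is Healy's method for the expander Chernoff bound \cite{Hea}. Splitting a run into well-separated subsequences is classical; see \cite{CLLM} for a use with Markov chains. Comparing variances of partial sums through correlations between blocks is standard for mixing sequences \cite{Bra}.

\subsection{Our Contributions}

\begin{enumerate}
\item We compare inter-trace variances of different lengths through one identity between partial sums. This replaces the argument from the central limit theorem in \cite{CHU}. (Lemma~\ref{lem:length})
\item We observe that Healy's two quantities, weighted correctly, give Bernstein's inequality with the sharp variance factor of \cite{JSF}. Applying it to alternate traces makes the spectrum of the trace chain unnecessary. (Lemma~\ref{lem:bern})
\item We control the empirical standard deviation, whose error bound does not involve the unknown variance. Correctness and efficiency then become the two sides of one inequality, and no quadratic has to be inverted. (Lemma~\ref{lem:two} and \S\ref{sec:algo})
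\end{enumerate}

\section{The Inter-Trace Variance}

This section states the three lemmas we need. They are proved in Appendix~\ref{sec:proofs}.

\begin{defin}[Inter-trace variance \cite{CHU}]
For an integer $n\ge1$, let $\trv{n}\doteq\V\bigl[\frac1n\sum_{j=1}^nf(X_j)\bigr]$. In $\trv{\trel}$ the length may be rounded either up or down.
\end{defin}

\begin{lemma}[Changing the length]\label{lem:length}
If $\tau,T$ are positive integers with $\lambda^\tau\le\frac12$ and $\tau\le3T$, then $T\,\trv{T}\le140\,\tau\,\trv{\tau}$.
\end{lemma}

\paragraph{The Trace Chain} Cutting a run into consecutive pieces of length $T$ gives the \emph{trace chain} $\M^{(T)}$. Adjacent traces are only one step apart, so $\M^{(T)}$ contracts no better than $\M$ in the sense of \eqref{eq:gap}. What does improve is the following constant.

\begin{defin}
A stationary sequence $Y_1,Y_2,\dots$ is \emph{$K$-Bernstein} if, whenever $|g|\le1$, $\E[g(Y_1)]=0$ and $\V[g(Y_1)]\le w$,
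\begin{equation}\label{eq:mgf}
\ln\E\exp\Bigl(\theta\sum_{j=1}^mg(Y_j)\Bigr)\le\frac{mw\theta^2}{2}\cdot\frac{K}{1-K\theta}
\qquad\text{for all }m\ge0\text{ and }0\le\theta<1/K .
\end{equation}
\end{defin}

The property is preserved when $K$ is increased, and when one fixed function is applied to every $Y_j$.

\begin{lemma}[Concentration]\label{lem:bern}
At stationarity, (i) the chain $\M$ is $\frac{1+\lambda}{1-\lambda}$-Bernstein, and (ii) if $\lambda^T\le\frac12$, the trace chain $\M^{(T)}$ is $6$-Bernstein.
\end{lemma}

\subsection{The two chain estimator: standard deviations in place of variances}

Let $(A_j)$ and $(B_j)$ be independent copies of a stationary sequence in $[0,1]$ whose terms have mean $\mu$ and variance $v$. Following \cite{CHU}, set
\begin{equation}\label{eq:est}
\hat\mu\doteq\frac1{2m}\sum_{j=1}^m(A_j+B_j),\qquad
\hat v\doteq\frac1{2m}\sum_{j=1}^m(A_j-B_j)^2 .
\end{equation}

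\begin{lemma}[Two chains]\label{lem:two}
Suppose the sequence of pairs $(A_j,B_j)$ is $K$-Bernstein, and let $x>0$. Then each of the inequalities
\[
|\hat\mu-\mu|<\sqrt{vx}+x,\qquad\bigl|\sqrt{\hat v}-\sqrt v\bigr|\le2\sqrt x
\]
fails with probability at most $2e^{-mx/K}$.
\end{lemma}

\section{\algo}\label{sec:algo}

\paragraph{A Prelude} The two routines of \cite{CHU} differ only in a trace length $T$ and a parameter $\Lambda'$:
\[
\text{\pro:}\quad T=1,\ \ \Lambda'=\Lambda;\qquad\qquad
\text{\algo:}\quad T=\Bigl\lceil\tfrac{1+\Lambda}{1-\Lambda}\ln\sqrt2\Bigr\rceil,\ \ \Lambda'=\tfrac57 .
\]
We describe them for $[a,b]=[0,1]$. In general, use $(f-a)/R$ and $\eps/R$, and scale the output back.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Put $K=\frac{1+\Lambda'}{1-\Lambda'}$, $I=\lceil\log_2\frac1\eps\rceil$ and $L=\ln\frac{12I}{\delta}$.
\begin{enumerate}
\item From arbitrary states, run two independent copies of $\M$ for $\tau_{\rm unif}\doteq\min\{t:\Lambda^t\le\pi_{\min}\}$ steps. Let $A_j,B_j$ denote the averages of $f$ over the $j$th subsequent $T$-trace of each copy.
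\item For $i=1,\dots,I$:
\begin{enumerate}
\item Extend both runs to $m_i=\lceil2^iKL/\eps\rceil$ traces, and compute $\hat\mu_i,\hat v_i$ by \eqref{eq:est}.
\item With $x_i=KL/m_i$, compute
\[
u_i=\hat v_i+(11+\sqrt{21})\,\frac{1+\Lambda'/\sqrt{21}}{1+\Lambda'}\,x_i+\sqrt{\hat v_ix_i},
\qquad
\hat\epsilon_i=\frac{10x_i}{1+\Lambda'}+\sqrt{u_ix_i}.
\]
\item If $\hat\epsilon_i\le\eps$ or $i=I$, return $\hat\mu_i$.
\end{enumerate}
\end{enumerate}
\hrule\medskip

Three constants differ from the pseudocode printed in \cite{CHU}.
\begin{itemize}
\item $L$ has $12I$ in place of $3I$. This is the warm start correction made in the appendix of \cite{CHU}.
\item The cap $I$ is larger by at most two, so that Hoeffding's inequality is not needed. Both theorems also hold with the printed cap (\S\ref{sec:cap}).
\item \algo{} has $\Lambda'=5/7$ in place of $\Lambda^T$. With $\Lambda^T$, Theorem~\ref{thm:correct} is false (\S\ref{sec:counter}).
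\end{itemize}

\begin{theorem}[Correctness of \algo]\label{thm:correct}
From any pair of starting states, the output $\hat\mu$ of either \pro{} or \algo{} satisfies $\Prob(|\hat\mu-\mu|\ge\eps)\le\delta$.
\end{theorem}

\begin{theorem}[Efficiency of \algo]\label{thm:eff}
From any pair of starting states, with probability at least $1-\delta$, the number of steps of $\M$ taken by \pro{} is
\[
O\left(\Trel\log\Bigl(\frac{\log(R/\eps)}{\delta}\Bigr)\Bigl(\frac R\eps+\frac{v_\pi}{\eps^2}\Bigr)\right).
\]
The same holds for \algo{} with the bound
\[
O\left(\log\Bigl(\frac{\log(R/\eps)}{\delta}\Bigr)\Bigl(\frac{\Trel R}\eps+\frac{\trel\,\trv{\trel}}{\eps^2}\Bigr)\right).
\]
\end{theorem}

The implied constants are absolute, and logarithms inside $O(\cdot)$ are taken to be at least $1$. As in the appendix of \cite{CHU}, the $2\tau_{\rm unif}$ steps of the warm start are counted separately. The theorems are proved together in \S\ref{sec:main}.

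\subsection{Discussion and comparison with prior work}

These are the bounds of \cite[Thms.~3.1 and 3.2]{CHU}, now for every chain with $\lambda<1$. In \cite[\S3.1]{CHU} the iterated logarithm is identified as the remaining gap from the rate given by the central limit theorem. For independent samples it can be avoided by a pilot estimate of the variance \cite{DKLR}. Lemma~\ref{lem:two} shows that Algorithm~1 does not need it either, because its stopping round is nearly deterministic. We prove this by-product in \S\ref{sec:loglog}.

\begin{coro}\label{cor:loglog}
With $L=\ln(160/\delta)$, both theorems hold with $\log(1/\delta)$ in place of $\log(\log(R/\eps)/\delta)$.
\end{coro}

\appendix
\section{A Compendium of Proofs}\label{sec:proofs}

The whole proof of the two theorems consists of (F1)--(F3) and \S\ref{sec:first}--\S\ref{sec:main}.

\subsection{Inter-trace variance and trace chain properties}\label{sec:first}

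\begin{proof}[Proof of Lemma~\ref{lem:length}]
Let $Z_n=\sum_{j\le n}f(X_j)$, so that $\V[Z_n]=n^2\trv{n}$. Put $k=\lceil T/\tau\rceil+1\le7T/\tau$ and $N=k\tau\ge T+\tau$. Cut $Z_N$ into $k$ sums of length $\tau$. By (F1), two of these that are $d$ places apart have covariance at most $2^{1-d}\,\V[Z_\tau]$. Hence $\V[Z_N]\le5k\,\V[Z_\tau]$. Now take variances in the identity
\[
Z_T-(Z_{N+T}-Z_N)=Z_N-(Z_{N+T}-Z_T).
\]
The left side is a difference of two sums of length $T$ that are more than $\tau$ steps apart. By (F1) its variance is at least $(2-2\lambda^\tau)\V[Z_T]\ge\V[Z_T]$. The right side is a difference of two sums of length $N$, so its variance is at most $4\V[Z_N]$. Therefore $\V[Z_T]\le20k\,\V[Z_\tau]\le140\,(T/\tau)\,\V[Z_\tau]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
(i) Let $K=\frac{1+\lambda}{1-\lambda}$, $W=e^{\theta g}$ and $q=1/(1-\theta)$. Then $W\le e^\theta\le q$, and $q\lambda<1$ because $\theta<1-\lambda$. Taylor's formula gives
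\[
1\le\E W\le1+\tfrac12q\theta^2w,\qquad s\doteq\sigma(W)\le\|W-1\|\le q\theta\sqrt w .
\]
For $h\ge0$ let $h'=W\cdot\M h\ge0$. We have $h'=W\,\E h+Wr$, where $r=\M h-\E h$ is centered and $\|r\|\le\lambda\sigma(h)$. By the Cauchy--Schwarz and triangle inequalities,
\[
\E h'\le\E W\,\E h+s\lambda\,\sigma(h),\qquad
\sigma(h')\le s\,\E h+q\lambda\,\sigma(h).
\]
Let $\kappa=s\lambda/(1-q\lambda)$, so that $s\lambda+\kappa q\lambda=\kappa$, and let $\Phi(h)=\E h+\kappa\,\sigma(h)$. Adding $\kappa$ times the second inequality to the first gives
\[
\Phi(h')\le(\E W+\kappa s)\,\E h+\kappa\,\sigma(h)\le(\E W+\kappa s)\,\Phi(h).
\]
Starting from $h=1$, the $m$th iterate of $h\mapsto h'$ is the function $y\mapsto\E[\prod_{j\le m}W(X_j)\mid X_1=y]$. Its mean is therefore at most $(\E W+\kappa s)^m$. Finally,
\[
\ln(\E W+\kappa s)\le\frac{w\theta^2}{2}\Bigl(q+\frac{2\lambda q^2}{1-q\lambda}\Bigr),
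\]
and the factor in parentheses equals
\[
\frac{1+\lambda-\theta}{(1-\theta)(1-\lambda-\theta)}
\le\frac{1+\lambda}{1-\lambda-(1+\lambda)\theta}=\frac K{1-K\theta}.
\]
After cross-multiplying, the last inequality reads $0\le2\lambda^2\theta$.

(ii) The odd-numbered traces form a stationary Markov chain, and so do the even-numbered ones. By (F1), each satisfies \eqref{eq:gap} with constant $\lambda^{T+1}\le\frac12$, so each is $3$-Bernstein by (i). Split the sum in \eqref{eq:mgf} accordingly as $U+U'$. By Cauchy--Schwarz, for $0\le\theta<1/6$,
\[
\ln\E e^{\theta(U+U')}\le\tfrac12\ln\E e^{2\theta U}+\tfrac12\ln\E e^{2\theta U'}
\le\frac{mw\theta^2}2\cdot\frac6{1-6\theta}.\qedhere
\]
\end{proof}

\subsection{The two chain estimator}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Assume $v>0$, since otherwise both estimates are exact. The variable $(A_j+B_j)/2\in[0,1]$ has mean $\mu$ and variance $v/2$. The variable $D_j=(A_j-B_j)^2/2\in[0,\frac12]$ has mean $v$ and variance at most $\E D_j^2\le v/2$. So \eqref{eq:mgf} applies with $w=v/2$ to either variable, centered and taken with either sign.

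Choose $K\theta=2\sqrt x/(\sqrt v+2\sqrt x)$. The right side of \eqref{eq:mgf} becomes $m\theta\sqrt{vx}/2$. By Markov's inequality, each one-sided deviation of size at least $\sqrt{vx}+x$ has probability at most
\[
\exp\bigl(-m\theta(\tfrac12\sqrt{vx}+x)\bigr)=e^{-mx/K}.
\]
This proves the first claim. It also shows that $|\hat v-v|\le\sqrt{vx}+x$ except with probability $2e^{-mx/K}$. If $v\ge x$, divide this inequality by $\sqrt{\hat v}+\sqrt v\ge\sqrt v$. If $v<x$, then $v$ and $\hat v$ both lie in $[0,3x]$. In both cases $|\sqrt{\hat v}-\sqrt v|\le2\sqrt x$.
\end{proof}

\subsection{Analysis of \algo}\label{sec:main}

\paragraph{Prelude to a Proof} If the variance $v$ were known, the confidence radius in round $i$ could be taken as $\sqrt{vx_i}+x_i$. We show that the computed radius is at least this, which gives correctness, and exceeds it by only $O(x_i)$, which gives efficiency.

\begin{proof}[Proof of Theorems~\ref{thm:correct} and~\ref{thm:eff}]
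Scale so that $[a,b]=[0,1]$, and let $v=\trv{T}\le\frac14$. Imagine both runs continued through all $I$ rounds. For \algo{} we have $K=6$, and $\lambda^T\le\frac12$ because $\ln\frac1\Lambda\ge2\,\frac{1-\Lambda}{1+\Lambda}$. So for both routines, by (F2) and Lemma~\ref{lem:bern} applied to $\M\otimes\M$, the pairs $(A_j,B_j)$ are $K$-Bernstein at stationarity.

Apply Lemma~\ref{lem:two} in round $i$, with $x=x_i$ for the mean and $x=2x_i$ for the variance. At stationarity, except with probability $2e^{-L}+2e^{-2L}\le3e^{-L}$,
\begin{equation}\label{eq:good}
|\hat\mu_i-\mu|<\sqrt{vx_i}+x_i\qquad\text{and}\qquad\bigl|\sqrt{\hat v_i}-\sqrt v\bigr|\le3\sqrt{x_i}.
\end{equation}
By (F3), the actual runs satisfy \eqref{eq:good} in every round, except with probability $12Ie^{-L}=\delta$. Assume that they do. Since $\hat v_i\le u_i\le(\sqrt{\hat v_i}+4\sqrt{x_i})^2$, we always have
\begin{equation}\label{eq:radius}
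\sqrt{\hat v_ix_i}+5x_i\le\hat\epsilon_i\le\sqrt{\hat v_ix_i}+14x_i .
\end{equation}
Together with \eqref{eq:good}, this gives
\begin{equation}\label{eq:key}
|\hat\mu_i-\mu|<\sqrt{vx_i}+x_i\le\hat\epsilon_i\le\sqrt{vx_i}+17x_i .
\end{equation}

\emph{Correctness.} If the routine stops because $\hat\epsilon_i\le\eps$, its error is below $\eps$ by \eqref{eq:key}. Otherwise it stops in round $I$, where $x_I\le2^{-I}\eps\le\min(\eps^2,\eps/2)$. The error is then below $\frac12\sqrt{x_I}+x_I\le\eps$.

\emph{Efficiency.} By \eqref{eq:key}, we have $\hat\epsilon_i\le\eps$ as soon as $m_i\ge m^*\doteq KL(34/\eps+4v/\eps^2)$. Since $m_1\le m^*$ and $m_{i+1}\le2m_i$, each run uses at most $2m^*$ traces. The number of steps is therefore at most
\[
4Tm^*=4KL\Bigl(\frac{34\,T}\eps+\frac{4\,T\,\trv{T}}{\eps^2}\Bigr).
\]
For \pro{} we have $T=1$, $\trv{1}=v_\pi$ and $K\le2\Trel$, which gives the first bound.

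For \algo{} we have $K=6$ and $\Trel/3\le T\le2\Trel$. Let $\tau$ be $\trel$ rounded either way. Then $\tau\le3T$, $\tau\le2\trel$ and $\lambda^\tau\le(1+1/\tau)^{-\tau}\le\frac12$. Lemma~\ref{lem:length} gives $T\,\trv{T}\le280\,\trel\trv{\trel}$, and the second bound follows.
\end{proof}

\section{A Compendium of Notes on the Constants}

Appendix~\ref{sec:proofs} uses nothing from this appendix. Throughout, $[a,b]=[0,1]$ and $v=\trv{T}$.

\subsection{The printed cap}\label{sec:cap}

The cap in \cite{CHU} is $I=\max(1,\lfloor\log_2\frac1{2\eps}\rfloor)$, which gives $x_I\le4\eps^2$. Only the accuracy of the last round needs a different argument, and like \cite{CHU} we use Hoeffding's inequality (\cite[Thm.~1]{FJS}; see \cite{Kac} for a short proof). It states that, for a stationary chain and a centered $g$ with values in an interval of length $1$, the left side of \eqref{eq:mgf} is at most $\frac{1+\lambda}{1-\lambda}\,m\theta^2/8$ for all real $\theta$.

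The proof of Lemma~\ref{lem:bern}(ii) gives the same bound for the trace chain, with factor $6$. As the two runs are independent, at stationarity
\[
\Prob(|\hat\mu_I-\mu|\ge\eps)\le2e^{-4m_I\eps^2/K}\le2e^{-L}.
\]
Use $|\hat\mu_I-\mu|<\eps$ in place of the first inequality of \eqref{eq:good} in round $I$. The rest of the proof is unchanged.

\subsection{The printed value $\Lambda'=\Lambda^T$ fails}\label{sec:counter}

Let $S=\{0,1\}$, $\pi(1)=\frac1{10}$ and $f(y)=y$. Let $\M$ stay put with probability $\frac23$ and otherwise draw a fresh state from $\pi$. This chain is lazy and reversible. Take $\Lambda=\lambda=\frac23$, so that $T=2$ and the printed choice gives $K=\frac{13}5$. Here $v=\frac56v_\pi$, while the asymptotic variance $\lim_nn\,\trv{n}$ is $5v_\pi=6v$.

Fix a large integer $k$ and put $\eps=\frac{14}{13}\,2^{-k}v$. Either cap then exceeds $k$. Let $\delta\to0$, so that $L\to\infty$ and $vx_i\to\frac{13}{14}\,2^{k-i}\eps^2$. Apply Lemma~\ref{lem:two} with the valid constant $6$ and $x=5x_i$. With \eqref{eq:radius} and (F3), it gives
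\[
\sqrt{vx_i}\le\hat\epsilon_i\le\sqrt{vx_i}+19x_i\qquad\text{for all }i\le k,
\]
except with probability $8ke^{-2L}$. Since $x_k\le2^{-k}\eps$, on this event the routine stops exactly in round $k$.

The estimate $\hat\mu_k$ is an average over $n=2m_k\sim\frac{28}5Lv/\eps^2$ steps of $\M\otimes\M$, of a function with asymptotic variance $3v$. We use the large deviation principle for finite irreducible chains \cite[Thm.~3.1.2]{DZ}. For small $\eps$ and any start, it gives $\Prob(\hat\mu_k-\mu\ge\eps)=e^{-nJ(\eps)+o(n)}$, where $J$ is the Legendre transform of the logarithm of the Perron eigenvalue of the transition matrix tilted by the centered function. That logarithm is analytic, and its second derivative at $0$ is the asymptotic variance. So $J(\eps)\sim\eps^2/(6v)$ as $\eps\to0$.

It follows that $\lim_{L\to\infty}nJ(\eps)/L$ tends to $\frac{14}{15}$ as $k\to\infty$. For a large fixed $k$ and all large $L$, the routine thus errs with probability at least $e^{-0.95L}-8ke^{-2L}>12Ie^{-L}$. This exceeds $\delta$ whether $L$ is defined with $3I$ or with $12I$.

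\subsection{A note on nonreversibility}\label{sec:nonrev}

Without reversibility, it is not enough for $\Lambda$ to bound the eigenvalues. On $\{0,1\}^n$ with $n$ odd, let $Q$ delete the first bit and append a uniform one. Since $Q^n$ has rank one, the lazy chain $\frac12(\mathrm{Id}+Q)$ has all nontrivial eigenvalues equal to $\frac12$.

Let $f$ be the majority bit, and take $\Lambda=\frac12$ and $\eps=\delta=\frac14$. After the warm start, either routine makes a number of steps bounded independently of $n$. At stationarity, a step changes $f$ with probability $O(n^{-1/2})$. So with probability $\frac12-o(1)$ all values seen in both runs agree, and the error is $\frac12$. Some fixed pair of starting states therefore violates the guarantee.

\subsection{Removing the iterated logarithm}\label{sec:loglog}

\begin{proof}[Proof of Corollary~\ref{cor:loglog}]
Work at stationarity, and note that $2^{-i-1}\eps\le x_i\le2^{-i}\eps$. By Lemma~\ref{lem:two} with $x=\eps$, we have $|\sqrt{\hat v_i}-\sqrt v|\le2\sqrt\eps$ in every round, except with probability $\sum_{i\ge1}2e^{-2^iL}\le e^{-L}$. On this event, \eqref{eq:radius} gives
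\[
|\hat\epsilon_i-\sqrt{vx_i}|\le2\sqrt{\eps x_i}+14x_i\le\eps/2\qquad\text{for }i\ge6 .
\]
If the routine reaches a round $i\ge7$, then $\sqrt{vx_{i-1}}>\eps/2$, so $2^i<8v/\eps$. Hence it uses $O(KL(1/\eps+v/\eps^2))$ traces, and efficiency follows as before.

If it stops in a round $i$ with $7\le i<I$, then also $\sqrt{vx_i}\le3\eps/2$, so $2^i\ge2v/(9\eps)$. At most six integers $i$ satisfy both bounds. Together with $1,\dots,6$ and $I$, they form a deterministic set of at most $13$ rounds, and correctness needs \eqref{eq:good} only in these. By (F3), the total failure probability is at most $4(1+13\cdot3)e^{-L}=\delta$.
\end{proof}

\end{document}
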